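\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathcal{C}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\CO}{\mathrm{CO}}
\newcommand{\UC}{\mathrm{UC}}

\title{Monotonicity of Approval Voting with Intransitive Preferences:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of Yang's monotonicity theorem for $\pi$-Approval, the voting system in which every vote is a tournament and approves the candidates that a tournament solution $\pi$ selects from it. The theorem says that, for Condorcet consistent $\pi$, this system is monotonic exactly when $\pi$ is exclusive monotonic and exclusive negative monotonic. We observe that the two criteria are the two cases of one inequality. Summing the inequality over the votes gives sufficiency, and one election in which all candidates tie gives necessity. The argument also works when $\pi$ is assumed to be neutral instead of Condorcet consistent.
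\end{abstract}

\noindent\textbf{Keywords:} approval; tournament solution; monotonicity; top cycle

\section{Introduction}

In Approval voting, every voter names a set of candidates, and the candidates named most often win. A voter whose pairwise preferences contain cycles may have no obvious set to name. Yang~\cite{Yang} proposed to let such a voter submit a tournament, from which a fixed tournament solution $\pi$ extracts the approved set. The resulting voting system is called \emph{$\pi$-Approval}. Natural choices for $\pi$ include the top cycle (TC), the Copeland set (CO) and the uncovered set (UC).

\subsection{Motivation}

A basic requirement on a voting system is monotonicity: a winner should still win after some voters change their comparisons in its favor. For $\pi$-Approval it is not enough that $\pi$ itself be monotonic, since strengthening one candidate in a tournament may cause a rival to be selected. Yang's main axiomatic result~\cite[Theorem~2]{Yang} identifies what is needed. If $\pi$ is Condorcet consistent, then $\pi$-Approval is monotonic if and only if $\pi$ satisfies two criteria, called TS-exclusive monotonicity and TS-ENM.

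The only earlier proof that we know of is the original one. It is elementary, and proceeds by cases. For sufficiency, it associates with each candidate the set of votes that newly approve it, proves an inclusion between these sets, and derives a chain of score estimates. For necessity, it distinguishes three ways in which the criteria can fail and designs a different election for each.

\subsection{Our Contribution}

We prove the theorem in full (Theorem~\ref{thm:main}) by showing that both of its sides say the same thing: \emph{when a candidate is strengthened in a vote, nobody gains more from that vote than this candidate does}. The auxiliary sets and their inclusion are no longer needed. The three elections are replaced by one, which depends neither on the strengthened candidate, nor on a rival, nor on the criterion in question. The proof uses only the definitions.

Condorcet consistency serves only to produce a tie, so the characterization also holds for every neutral tournament solution (Theorem~\ref{thm:neutral}). We also reprove Yang's application~\cite[Lemma~1 and Theorem~3]{Yang}, that TC-Approval is monotonic while CO-Approval and UC-Approval are not (Theorem~\ref{thm:three}), without decomposing tournaments into strongly connected components. The other results of~\cite{Yang}, including those on control and bribery, do not depend on the characterization and are not treated here.

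Some ingredients have precedents. Adding up score changes and padding an election with votes that have a source are both taken from~\cite{Yang}. Elections in which all candidates tie are a standard tool in axiomatizations of Approval voting, where they appear in the cancellation axiom~\cite{AlosFerrer,Fishburn}; see also~\cite{BrandlPeters}. The two facts about the top cycle in the proof of Lemma~\ref{lem:tc} are instances of its set-monotonicity~\cite{Brandt} and its robustness~\cite{BrandtLederer}. We prove both directly.

\section{Preliminaries}

The notions below are those of~\cite{Yang}. For a statement $P$, we write $[P]=1$ if $P$ is true and $[P]=0$ otherwise.

\medskip\noindent\textbf{Tournament.}
A \emph{tournament} $T$ on a finite nonempty set $\C$ of candidates has exactly one arc between any two distinct candidates. If the arc points from $x$ to $y$, then $x$ \emph{beats} $y$. A \emph{source} beats all other candidates. A tournament $T'$ is a \emph{$c$-lift} of $T$ if it arises from $T$ by reversing some, possibly none, of the arcs pointing to $c$. Equivalently, $T$ and $T'$ agree on $\C\setminus\{c\}$, and everyone beaten by $c$ in $T$ is beaten by $c$ in $T'$.

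A nonempty set $D\subseteq\C$ is \emph{dominant} if each of its members beats each candidate outside it. Any two dominant sets $D,D'$ are nested, since otherwise a member of $D\setminus D'$ and a member of $D'\setminus D$ would beat each other.

\medskip\noindent\textbf{Tournament Solution.}
A \emph{tournament solution} $\pi$ selects a nonempty set $\pi(T)$ of candidates from every tournament $T$. The \emph{top cycle} $\TC(T)$ is the smallest dominant set. The \emph{Copeland set} $\CO(T)$ consists of the candidates of maximum outdegree. The \emph{uncovered set} $\UC(T)$ consists of the candidates that reach every other candidate by a directed path with at most two arcs.

\medskip\noindent\textbf{Election and Implicit Approval Voting.}
An \emph{election} is a nonempty finite list of tournaments on a common candidate set, called \emph{votes}. Under \emph{$\pi$-Approval}, the \emph{score} of $x$ is the number of votes $T$ with $x\in\pi(T)$, and the \emph{winners} are the candidates of maximum score. The system is \emph{monotonic} if every winner $c$ of every election remains a winner whenever each vote is replaced by a $c$-lift of it.

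\medskip\noindent\textbf{Properties of Tournament Solutions.}
The prefix ``TS'' marks a property of $\pi$ rather than of the voting system.
\begin{description}
\item[\normalfont\itshape TS-Condorcet consistency.] If $w$ is the source of $T$, then $\pi(T)=\{w\}$.
\item[\normalfont\itshape TS-Neutrality.] Every isomorphism from $T$ to $T'$ maps $\pi(T)$ onto $\pi(T')$.
\item[\normalfont\itshape TS-Exclusive monotonicity.] If $T'$ is a $c$-lift of $T$ and $c\in\pi(T)$, then $c\in\pi(T')$ and $\pi(T')\subseteq\pi(T)$.
\item[\normalfont\itshape TS-Exclusive negative monotonicity (TS-ENM).] If $T'$ is a $c$-lift of $T$ and $c\notin\pi(T)$, then $\pi(T')\not\subseteq\pi(T)$ implies $c\in\pi(T')$.
\end{description}
It is immediate from the definitions that TC, CO and UC are TS-Condorcet consistent.

\section{Axiomatic Properties}

We begin with the characterization.

\begin{theorem}[Yang~\cite{Yang}]\label{thm:main}
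For every TS-Condorcet consistent tournament solution $\pi$, the system $\pi$-Approval is monotonic if and only if $\pi$ satisfies both TS-exclusive monotonicity and TS-ENM.
\end{theorem}

\begin{proof}
Given a $c$-lift $T'$ of $T$, call $g(x)=[x\in\pi(T')]-[x\in\pi(T)]$ the \emph{gain} of $x$. We show that each side of the theorem holds exactly when every such lift satisfies
\begin{equation}\label{eq:gain}
g(c)\ \ge\ \max_{x\in\C} g(x).
\end{equation}

\emph{The two criteria.} The maximum gain is $1$ if $\pi(T')\not\subseteq\pi(T)$. Otherwise it is $0$, since $\pi(T')$ is nonempty. So~\eqref{eq:gain} reads
\[
[c\in\pi(T')]\ \ge\ [c\in\pi(T)]+[\pi(T')\not\subseteq\pi(T)].
\]
For $c\in\pi(T)$ this is TS-exclusive monotonicity, and for $c\notin\pi(T)$ it is TS-ENM.

\emph{Monotonicity.} Suppose that~\eqref{eq:gain} always holds, and lift a winner $c$ in each vote. The new score of a candidate is the sum of its old score and its gains in the individual votes. Since $c$ maximizes every term, it still wins.

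Conversely, suppose that $\pi$-Approval is monotonic, and let $T'$ be a $c$-lift of $T$. Take the vote $T$ and, for each $x\notin\pi(T)$, one vote with source $x$. By TS-Condorcet consistency all scores are $1$, so $c$ wins. Replacing $T$ by $T'$ makes the score of each $x$ equal to $1+g(x)$. As $c$ still wins, \eqref{eq:gain} holds.
\end{proof}

The hypothesis on $\pi$ was used once, to place $T$ in an election in which all candidates tie. Symmetry provides such an election as well.

\begin{theorem}\label{thm:neutral}
The equivalence in Theorem~\ref{thm:main} also holds for every TS-neutral tournament solution, whether or not it is TS-Condorcet consistent.
\end{theorem}

\begin{proof}
Identify $\C$ with $\mathbb{Z}_m$. In the last paragraph of the proof above, use instead the $m$ votes obtained from $T$ by the relabelings $x\mapsto x+j$, for $j\in\mathbb{Z}_m$. They approve the sets $\pi(T)+j$, so all scores equal $|\pi(T)|$. Replacing the vote with $j=0$ by $T'$ gives each $x$ the score $|\pi(T)|+g(x)$, and~\eqref{eq:gain} follows as before.
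\end{proof}

Some hypothesis on $\pi$ is needed. On the candidate set $\{a,b,c\}$, let $\pi$ select $\{a,b\}$ if $c$ beats $a$, and $\{a\}$ otherwise. On other candidate sets, let it select everyone. In elections on $\{a,b,c\}$, candidate $a$ always wins, $c$ never wins, and lifting $b$ changes no score. Hence $\pi$-Approval is monotonic. Yet lifting $c$ over $a$ adds $b$ without adding $c$, which violates TS-ENM.

We now turn to the three concrete tournament solutions.

\begin{lemma}[Yang~\cite{Yang}]\label{lem:tc}
Both TS-exclusive monotonicity and TS-ENM hold for the top cycle.
\end{lemma}

\begin{proof}
Let $T'$ be a $c$-lift of $T$, and put $A=\TC(T)$ and $B=\TC(T')$.

Suppose that $c\notin B$. Every member of $B$ beats $c$ in $T'$, so no reversed arc has an end in $B$. Thus $T$ and $T'$ have the same dominant sets inside $B$. The only one in $T'$ is $B$ itself, so $A=B$. This proves TS-ENM, and shows that $c\in A$ implies $c\in B$.

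Suppose that $c\in A$. No arc from $A$ to $\C\setminus A$ is reversed, so $A$ is dominant in $T'$ and $B\subseteq A$. This completes the proof of TS-exclusive monotonicity.
\end{proof}

\begin{theorem}[Yang~\cite{Yang}]\label{thm:three}
Among TC-Approval, CO-Approval and UC-Approval, exactly the first is monotonic.
\end{theorem}

\begin{proof}
For TC, combine Theorem~\ref{thm:main} with Lemma~\ref{lem:tc}. For the others, let $T_0$ be the tournament on $\{1,2,3,4\}$ in which $i$ beats $j$ whenever $i<j$. Lift $4$ over $1$ to obtain $T_1$, and then over $2$ to obtain $T_2$.
\begin{center}
\begin{tabular}{ccccccc}
\toprule
 & $1$ beats & $2$ beats & $3$ beats & $4$ beats & $\CO$ & $\UC$\\
\midrule
$T_0$ & $2,3,4$ & $3,4$ & $4$ & nobody & $\{1\}$ & $\{1\}$\\
$T_1$ & $2,3$ & $3,4$ & $4$ & $1$ & $\{1,2\}$ & $\{1,2,4\}$\\
$T_2$ & $2,3$ & $3$ & $4$ & $1,2$ & $\{1,4\}$ & $\{1,3,4\}$\\
\bottomrule
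\end{tabular}
\end{center}
Under CO the first lift has $g(2)=1>0=g(4)$. Under UC the second lift has $g(3)=1>0=g(4)$. Both violate~\eqref{eq:gain}, so neither system is monotonic.
\end{proof}

\section{Concluding Remarks}

For TS-Condorcet consistent or TS-neutral $\pi$, the monotonicity of $\pi$-Approval amounts to inequality~\eqref{eq:gain}, which can be easy to check directly. For example, let $H$ select from a tournament on $m$ candidates those whose outdegree is at least the average $(m-1)/2$. A $c$-lift cannot lower the outdegree of $c$ or raise that of anyone else, so $g(c)\ge 0\ge g(x)$ for all $x\ne c$. Hence $H$, which is TS-neutral, satisfies both criteria.

Yang~\cite{Yang} asked whether the top cycle is the minimal TS-neutral solution satisfying the two criteria. Since $H(T_1)=\{1,2\}$ while $\TC(T_1)=\{1,2,3,4\}$, the top cycle is not contained in every such solution. However, $H(T_0)=\{1,2\}$ and $\TC(T_0)=\{1\}$, so this example does not decide whether some such solution is strictly finer than the top cycle.

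\end{document}
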